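\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{defi}{Definition}
\newcommand{\A}{\mathsf{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{On the Exact Sampling Threshold for Completing Low Rank Tensors Using Schatten-$q$ Quasi Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the completion of a tensor of order $d\ge3$ and side $n$ from random entries, by minimizing the sum of the Schatten-$q$ penalties of its unfoldings. For every $q\in(2/d,1)$ and every incoherent, well conditioned tensor of bounded multilinear rank, the global minimizer of this nonconvex program has a sharp phase transition. The critical number of entries has order $n^{d+1-2/q}$, and a deterministic formula gives it with polynomially small relative error. For orthogonally decomposable tensors of rank $r$ and coherence $\mu$, its worst value is $(\mu r)^{2/q-1}n^{d+1-2/q}$, with constant exactly one. The proof rests on two inequalities. One sharpens the triangle inequality for Schatten quasi-norms. The other shows that a product of contractions acts on a sparse random tensor essentially through its diagonal.
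\end{abstract}

\section{Introduction}

Let $X$ be a real tensor of order $d\ge3$ and side $n$, viewed as a function on $[n]^d$. Each entry is revealed independently with probability $p$. We write $\Omega$ for the revealed set and $m=pn^d$ for its expected size. The completion problem is to recover $X$ when its $n\times n^{d-1}$ unfoldings $X^{(1)},\dots,X^{(d)}$ have low rank.

Let $\A f$ be the average of a function $f$ over its domain. Put $\ip fg=\A(fg)$ and $\|f\|_s=(\A|f|^s)^{1/s}$. Let $\rho_j(Z)=n^{-d}Z^{(j)}Z^{(j)T}$, with eigenvalues $\sigma_{j,1}(Z)^2\ge\sigma_{j,2}(Z)^2\ge\cdots$. The tensor form of $\ell_q$ minimization is
\begin{equation}\label{prog}
\min\{F(Z)\mid Z=X\text{ on }\Omega\},\qquad F(Z)=\sum_{j=1}^d\sum_{i=1}^n\sigma_{j,i}(Z)^q .
\end{equation}

\begin{defi}
Let $P_j$ be the orthogonal projector onto the range $U_j$ of $\rho_j(X)$. Put $r_j=\dim U_j$ and $\eta(X)=\max_{j,i}P_j(i,i)$. We call $X$ \emph{$\kappa$-regular} if $\|X\|_2=1$, $\eta(X)\le\kappa/n$, and every nonzero $\sigma_{j,i}(X)$ is at least $1/\kappa$. We call $X$ \emph{balanced} if the tensor obtained by applying $\rho_j(X)$ to mode $j$ of $X$ does not depend on $j$.
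\end{defi}

Regularity implies $r_j\le\kappa$. Rank $r$ and coherence $\mu$, in the usual terminology, mean $\eta(X)\le\mu r/n$. Orthogonally decomposable tensors are balanced. So are tensors whose nonzero $\sigma_{j,i}$ are all equal.

For vectors, Hsia and Sheu \cite{HS} sharpened a converse Cauchy-Schwarz inequality to find exponents $q$ for which a restricted isometry bound guarantees recovery. They proposed rank minimization as the next problem. Sharp bounds for vectors have since been found \cite{CZ,ZL}, and they carry over to matrices \cite{OMFH,Fou}. In those settings a fixed $q<1$ improves on $q=1$ only by a constant factor in the number of measurements.

For tensors there is much more to gain. The case $q=1$ of (\ref{prog}) is the widely used sum of nuclear norms \cite{Liu,GRY}. It is far from optimal even for Gaussian measurements.

\begin{theorem}[\cite{Mu}]
There are tensors of multilinear rank $(r,\dots,r)$ whose recovery by the sum of nuclear norms requires a constant multiple of $rn^{d-1}$ Gaussian measurements.
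\end{theorem}

Fewer samples suffice for a norm that has the coherence built into it.

\begin{theorem}[\cite{YZ}]\label{thm:YZ}
A suitably incoherent tensor of multilinear rank at most $r$ is recovered with high probability from $O((r^{(d-1)/2}n^{3/2}+r^{d-1}n)\log^2n)$ random entries by minimizing an incoherent nuclear norm.
\end{theorem}

At bounded rank, $O(n)$ entries allow approximate recovery \cite{GPY}, and about $n\log n$ entries determine a generic tensor \cite{HT}. Sharp thresholds are well understood for convex programs with Gaussian measurements \cite{ALMT}. That theory uses convex duality, which is unavailable for $q<1$; see \cite{WXT,Sto} for bounds in the vector case. We know of no earlier sharp threshold for (\ref{prog}) with $q<1$.

This paper determines that threshold for all $d\ge3$ and $2/d<q<1$. Theorem \ref{thm:main} gives a deterministic number $p_*(X)$, of order $n^{1-2/q}$, at which the probability of exact recovery jumps from $o(1)$ to $1-o(1)$. It also gives the optimal value on both sides of the jump. Theorem \ref{thm:explicit} evaluates the worst case among balanced tensors:
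\[
m=(\mu r)^{2/q-1}\,n^{d+1-2/q}.
\]
As $q$ decreases from $1$ to $2/d$, the exponent of $n$ falls from $d-1$ to $1$. It thus passes below the exponent in Theorem \ref{thm:YZ}, although (\ref{prog}) uses no knowledge of $r$ or $\mu$. The two inequalities behind these results are proved in Section 2.

\section{Two Key Inequalities}

Throughout, $d\ge3$ and $2/d<q<1$. We put
\[
a=2/q-1\in(1,d-1),\qquad b=d-1-a,\qquad \beta=\min\{1,b\}.
\]
Note that $aq/2=1-q/2$. The symbols $|\cdot|$ and $\|\cdot\|$ denote the unnormalized Euclidean norm and the operator norm. The rank of a tensor means the largest rank of its unfoldings. We start from the classical triangle inequality.

\begin{lemma}[\cite{McC}]\label{lem:tri}
For $0<s\le1$, the sum of the $s$th powers of the singular values is subadditive. In particular $F(X)\le F(Y)+F(X-Y)$.
\end{lemma}

Applying a contraction to one mode of $Z$ increases no $\sigma_{j,i}(Z)$. If $Z$ has rank at most $R$, then
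\begin{equation}\label{F2}
d\|Z\|_2^q\le F(Z)\le dR^{1-q/2}\|Z\|_2^q .
\end{equation}

For positive definite $n\times n$ matrices $B=(B_1,\dots,B_d)$, define
\[
H_B=\sum_jB_j^{-a},\qquad K_B=H_B^{-1},\qquad k_B(\omega)=K_B(\omega,\omega),\qquad T(B)=\sum_j\tr B_j ,
\]
where $B_j^{-a}$ acts on mode $j$. We use the variational formula underlying reweighted least squares \cite{MF}:
\begin{equation}\label{varF}
F(Z)=\frac q2\inf_B\big\{\ip Z{H_BZ}+aT(B)\big\}.
\end{equation}
It follows from $s^q=\frac q2\inf_{t>0}(s^2t^{-a}+at)$, applied in an eigenbasis of $B_j$, and from $\sum_i\rho(i,i)^{q/2}\ge\tr\rho^{q/2}$. Replacing $K_B$ by its diagonal defines a second functional,
\begin{equation}\label{varG}
G(E)=\frac q2\inf_B\big\{\A(E^2/k_B)+aT(B)\big\}=\inf_B\,\big(\A(E^2/k_B)\big)^{q/2}\,T(B)^{1-q/2}.
\end{equation}
The second form comes from rescaling $B$. We shall see that $p^{q/2}G(E)$ is the price of matching $E$ on $\Omega$ by a tensor of high rank.

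\begin{lemma}\label{lem:G}
For every tensor $E$,
\[
dn^{1-q/2}\|E\|_1^q\le G(E)\le\sum_{j,i}\rho_j(E)(i,i)^{q/2}\le dn^{1-q/2}\|E\|_2^q .
\]
\end{lemma}

\begin{proof}
For the upper bounds, take diagonal $B_j$ in (\ref{varG}) and then use H\"older's inequality. The summands of $H_B$ commute. The arithmetic-geometric mean inequality and the concavity of $t^{a/d}$ therefore give
\begin{equation}\label{amgm}
K_B\preceq\frac1d\bigotimes_jB_j^{a/d},\qquad k_B(\omega)\le\frac1d\prod_jB_j(\omega_j,\omega_j)^{a/d}.
\end{equation}
Hence $\A k_B\le d^{-1}(T(B)/(dn))^a$. The lower bound now follows from $\|E\|_1^2\le\A(E^2/k_B)\,\A k_B$.
\end{proof}

Our first key inequality is a form of Lemma \ref{lem:tri} that takes incoherence into account. Theorem \ref{thm:explicit} will show that its constant is attained.

\begin{lemma}\label{lem:key1}
If $X$ is balanced and $\eta=\eta(X)$, then for every $Y$,
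\[
F(X)\le F(Y)+\eta^{1-q/2}G(X-Y).
\]
\end{lemma}

\begin{proof}
Put $E=X-Y$. By (\ref{varF}), (\ref{varG}) and rescaling, it suffices to show for all $B,B'$ that
\begin{equation}\label{goal}
\ip Y{H_BY}+\A(E^2/k_{B'})+aT(B)+a\eta T(B')\ge(1+a)F(X).
\end{equation}
Let $D_j$ be the diagonal part of $B_j'$, and let $C_j=B_j^a+D_j^a$. By Ando's theorem \cite{Ando}, the map $(C_1,\dots,C_d)\mapsto\bigotimes C_j^{1/d}$ is concave on positive definite matrices. It is homogeneous of degree one, so
\[
\bigotimes B_j^{a/d}+\bigotimes D_j^{a/d}\preceq\bigotimes C_j^{1/d}.
\]
Let $S_j$ be the compression of $C_j^{-1/d}$ to $U_j$. For positive definite $K_1,K_2$ one has
\[
\ip Y{K_1^{-1}Y}+\ip E{K_2^{-1}E}\ge\ip X{(K_1+K_2)^{-1}X}.
\]
By (\ref{amgm}), the first two terms of (\ref{goal}) thus sum to at least $d\ip X{(\bigotimes S_j)X}$.

Since $a>1$, we have $C_j^{1/a}\succeq D_j$ by operator monotonicity, and $\tr(C_j^{1/a}-D_j)\le\tr B_j$ by Lemma \ref{lem:tri}. Jensen's inequality in an eigenbasis of $S_j$ then gives
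\[
\tr S_j^{-d/a}\le\tr P_jC_j^{1/a}\le\tr B_j+\tr P_jD_j\le\tr B_j+\eta\tr B_j' .
\]
It remains to prove
\begin{equation}\label{goal2}
d\ip X{(\textstyle\bigotimes S_j)X}+a\sum_j\tr S_j^{-d/a}\ge(1+a)F(X).
\end{equation}

Regard $\rho_j=\rho_j(X)$ as an operator on $U_j$, and let $\theta=aq/(4d)$. Write $S_j=\rho_j^{-\theta}e^{L_j}\rho_j^{-\theta}$ with $L_j$ symmetric, and put $X'=(\bigotimes\rho_j^{-\theta})X$. Since $X$ is balanced, $X'$ is also obtained by applying $\rho_j^{-d\theta}$ to the single mode $j$. Hence $\rho_j(X')=\rho_j^{q/2}$ for each $j$, and $d\|X'\|_2^2=F(X)$. From $e^t\ge1+t$ we get
\[
d\ip X{(\textstyle\bigotimes S_j)X}\ge F(X)+d\sum_j\tr\rho_j^{q/2}L_j .
\]
For symmetric $M,L$, every unitarily invariant norm of $e^{M+L}$ is at most that of $e^{M/2}e^Le^{M/2}$ \cite[Section IX.3]{Bha}. We use this for the Schatten norm of index $d/a$, and then the convexity of $\tr\exp$:
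\[
\tr S_j^{-d/a}\ge\tr\exp\Big(\frac q2\log\rho_j-\frac daL_j\Big)\ge\tr\rho_j^{q/2}-\frac da\tr\rho_j^{q/2}L_j .
\]
The terms containing $L_j$ cancel, and (\ref{goal2}) follows.
\end{proof}

In the remaining lemmas $X$ is $\kappa$-regular, $n$ is large, and $pn^a$ lies in a fixed compact subset of $(0,\infty)$. Thus $m$ has order $n^{1+b}$. Constants $C$ depend only on $d,q,\kappa$ and that subset. We write $x\lesssim y$ for $x\le C(\log n)^Cy$. ``With high probability'' means with probability tending to one, uniformly in $X$ and $p$. We put $\A_\Omega f=m^{-1}\sum_{\omega\in\Omega}f(\omega)$ and $\Delta=m/n^{1+\beta}$.

By the scalar and matrix Bernstein inequalities \cite{Tro}, the following properties hold with probability at least $1-n^{-4d}$. We then call $\Omega$ \emph{typical}.
\begin{itemize}
\item Every slice $\{\omega_j=i\}$ contains at most $2m/n$ points of $\Omega$.
\item For any two modes, let $N$ be the $n\times n$ matrix counting the points of $\Omega$ with given indices in these modes. Its entries are $\lesssim\Delta$, and $\|N-\E N\|\lesssim\sqrt{m/n}$.
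\end{itemize}
Atypical sets contribute negligibly to all expectations below.

The second key inequality is uniform over $dn^2$ parameters, a number that can be much larger than $m$. We remove most of them by Maurey's empirical method.

\begin{lemma}\label{lem:key2}
Let $\mathcal Y$ be a fixed set of at most $\exp(n^{1+\beta/2})$ tensors with entries in $[-1,1]$. With high probability, for all $y\in\mathcal Y$ and all $M=M_1\otimes\dots\otimes M_d$ with $\|M_j\|\le1$,
\[
\Big|\frac1m\sum_{\omega,\omega'\in\Omega}y(\omega)y(\omega')M(\omega,\omega')-\frac1{n^d}\sum_{\omega}y(\omega)^2M(\omega,\omega)\Big|\le n^{-\beta/10}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: decoupling.} Let $\delta$ be the indicator of $\Omega$. Since $|py|\le\sqrt{pm}$, replacing $\delta y$ by $(\delta-p)y$ changes the first term by $O(\sqrt p)$. The diagonal part of the resulting sum has expectation $1-p$ times the second term. Its deviation is multilinear in the diagonals of the $M_j$, so it is largest when these are sign vectors. Bernstein's inequality and a union bound show that it is $O(n^{-\beta/4})$ with high probability.

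To the off-diagonal part we apply decoupling \cite[Theorem 8.11]{FR}, and then symmetrization and Gaussian comparison \cite{LT}. Let $\Omega'$ be an independent copy of $\Omega$, with indicator $\delta'$. Let $g,g'$ have independent standard Gaussian entries, and put $u=g\delta y$ and $u'=g'\delta'y$. By Markov's inequality it suffices to prove
\begin{equation}\label{dec}
\E\sup_{y,M}|u^TMu'|\lesssim mn^{-\beta/8}.
\end{equation}
We condition on typical $\Omega$ and $\Omega'$.

\emph{Step 2: replacing $M_3,\dots,M_d$ by a sketch.} Fix $g,g',y,M$. For $j\ge3$ let $w_j'$ be a random sign vector. Obtain $w_j$ by rounding the entries of $M_jw_j'$ to adjacent integers, independently and without bias. Both vectors are subgaussian with an absolute constant, and $\E w_jw_j'^T=M_j$. Put
\[
w(\omega)=\prod_{j\ge3}w_j(\omega_j),\qquad J_\omega=e_{\omega_1}e_{\omega_2}^T,\qquad V=\sum_\omega u(\omega)w(\omega)J_\omega ,
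\]
and define $w'(\omega)$ and $V'$ likewise. Then $\tr(V^TM_1V'M_2^T)$ has mean $u^TMu'$. For any matrix $L$ we have $\E|Lw_j|^4\le C|L|^4$, and the same holds for $w_j'$. Applying this one mode at a time bounds the variance by $C|u|^2|u'|^2$.

Take $\nu=\lceil n^{\beta/4}\rceil$ independent copies, indexed by $l$, and let
\[
\Gamma(\omega,\omega')=\frac1\nu\sum_lw^l(\omega)w'^l(\omega').
\]
We use Chebyshev's inequality for the first assertion below, and moments of order $C\log n$ for the other two. With positive probability, all three hold for all indices:
\begin{gather}
\Big|u^TMu'-\frac1\nu\sum_l\tr(V_l^TM_1V_l'M_2^T)\Big|\le\frac{C|u||u'|}{\sqrt\nu},\label{sk}\\
\|w^l_j\|_\infty\lesssim1,\qquad\Big|\Gamma(\omega,\omega')-\prod_{j\ge3}M_j(\omega_j,\omega_j')\Big|\lesssim\nu^{-1/2}.\nonumber
\end{gather}
Let $\mathcal S$ be a slice in mode 1 or 2. Since $\Omega$ is typical, $\sum_{\omega\in\Omega\cap\mathcal S}M_3(\omega_3,\omega_3')^2\lesssim\Delta$. As $\Delta\le m/(n\nu)$, we obtain
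\begin{equation}\label{adm}
\|w^l_j\|_\infty\lesssim1,\qquad\sum_{\omega\in\Omega\cap\mathcal S}\Gamma(\omega,\omega')^2\lesssim\frac m{n\nu}\quad\text{for all }\mathcal S,\omega'.
\end{equation}
Call a family of integer vectors $w_j^l$ and sign vectors $w_j'^l$ a \emph{sketch} if it satisfies (\ref{adm}). The set of sketches does not depend on $g,g',y,M$. It has at most $\exp(Cn\nu\log n)$ elements.

\emph{Step 3: a fixed sketch.} Fix $y$ and a sketch, and let
\[
f(g,g')=\sup_{M_1,M_2}\Big|\frac1\nu\sum_l\tr(V_l^TM_1V_l'M_2^T)\Big|.
\]
Since $|M_1|,|M_2|\le\sqrt n$,
\[
f\le n\Big\|\frac1\nu\sum_lV_l\otimes V_l'\Big\|=n\Big\|\sum_{\omega'}u'(\omega')\,\Xi_{\omega'}\otimes J_{\omega'}\Big\|,\qquad\Xi_{\omega'}=\sum_\omega u(\omega)\Gamma(\omega,\omega')J_\omega .
\]
We apply the bound for matrix Gaussian series \cite{Tro} twice. By (\ref{adm}), $\E\max_{\omega'}\|\Xi_{\omega'}\|\lesssim\sqrt{m/(n\nu)}$. Given $g$, the series in $g'$ has variance parameter at most $(2m/n)\max_{\omega'}\|\Xi_{\omega'}\|^2$. Therefore $\E f\lesssim m/\sqrt\nu$.

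The linear maps $g\mapsto V_l$ and $g'\mapsto V_l'$ have norm $\lesssim\sqrt\Delta$. Consequently
\[
|\nabla f|\lesssim\frac{\sqrt\Delta}\nu\sum_l(|V_l|+|V_l'|).
\]
Take $s=2n^{1+\beta/2}$, so that $s\Delta=2mn^{-\beta/2}$. By Gaussian concentration, $|V_l|$ and $|V_l'|$ have $L^s$ norm $\lesssim\sqrt m+\sqrt{s\Delta}\lesssim\sqrt m$. The Maurey-Pisier inequality \cite{Pis} gives
\[
\|f-\E f\|_{L^s}\le C\sqrt s\,\big\||\nabla f|\big\|_{L^s}\lesssim mn^{-\beta/4}.
\]
There are at most $e^s$ choices of $y$ and a sketch. Hence the expected maximum of $f$ over these choices is $\lesssim m/\sqrt\nu+mn^{-\beta/4}$. Together with (\ref{sk}), this proves (\ref{dec}).
\end{proof}

\section{Main Results}

We compare the random program (\ref{prog}) with a deterministic one. Define
\begin{equation}\label{pstar}
\begin{split}
\Psi(X,p)&=\inf_Y\big\{F(Y)+p^{q/2}G(X-Y)\big\},\\
p_*(X)&=\Big(\sup_{Y\ne X}\frac{F(X)-F(Y)}{G(X-Y)}\Big)^{2/q}.
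\end{split}
\end{equation}
Thus $p_*(X)$ is the least $p$ for which $Y=X$ attains the infimum.

Let $Z_R$ be the projection of $Z$ onto its $R$ leading singular vectors in every mode. Since $\sigma_{j,i}^q\le\frac1R\sum_l\sigma_{j,l}^q$ for $i>R$,
\begin{equation}\label{trunc}
\|Z-Z_R\|_2^2\le\sum_j\sum_{i>R}\sigma_{j,i}(Z)^2\le R^{-a}F(Z)^{2/q}.
\end{equation}
The \emph{leverage function} of a subspace of $\mathbb R^n$ with projector $\Pi$ is $\ell(i)=n\Pi(i,i)$. Its average is the dimension of the subspace. Every $v$ in the subspace satisfies $v(i)^2\le\ell(i)\|v\|_2^2$.

Let $u_{j,i}$, $i\le r_j$, be the singular vectors of $X$ in mode $j$, with $\|u_{j,i}\|_2=1$. They are bounded by $\sqrt\kappa$. Hence $P=\bigotimes P_j$ satisfies $\|PZ-X\|_2\le C\|Z-X\|_1$ for every $Z$. Weyl's inequality and $\sigma_{j,i}(X)\ge1/\kappa$ give
\begin{equation}\label{lip}
\sigma_{j,i}(Z)^q\ge\sigma_{j,i}(PZ)^q\ge\sigma_{j,i}(X)^q-C\|Z-X\|_1,\qquad i\le r_j .
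\end{equation}

Let $\|\cdot\|_\star$ be the norm whose unit ball is the absolutely convex hull of the products $f_1\otimes\dots\otimes f_d$ of the following two kinds.
\begin{itemize}
\item[(i)] Two factors satisfy $\|f_j\|_2\le1$, and the others satisfy $\|f_j\|_\infty\le1$.
\item[(ii)] One factor is $ne_i$ for some $i$, and each other factor $f_j$ is one of the $u_{j,l}$.
\end{itemize}
Products of kind (i) are those used by Yuan and Zhang \cite{YZ}. Finally, let $\phi(t)=\min\{1,|t|\}$, a subadditive function. The next proof adapts the counting argument of Kahn and Szemer\'edi \cite{FKS}.

\begin{lemma}\label{lem:samp}
With high probability, for $\psi=|\cdot|$ and for $\psi=\phi$, every tensor $W$ satisfies
\[
|\A_\Omega\psi(W)-\A\psi(W)|\lesssim n^{-b/2}\|W\|_\star .
\]
\end{lemma}

\begin{proof}
Let $\xi_\omega$ be independent signs and let $\Omega$ be typical. By symmetrization, contraction \cite{LT} and Markov's inequality, it suffices to show
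\[
\E\sup_W\Big|\sum_{\omega\in\Omega}\xi_\omega W(\omega)\Big|\lesssim\sqrt{mn},
\]
where $W$ runs over the products (i) and (ii). There are $O(n)$ products of kind (ii), and Hoeffding's inequality handles them.

Consider kind (i). Decomposition into level sets puts each $f$ with $\|f\|_2\le1$ in $C\sqrt{\log n}$ times the convex hull of the vectors with entries $\pm\sqrt{n/|I|}$ on a set $I$ and zero elsewhere. We may thus assume that the two factors have this form, with supports $I,I'$ of sizes $k\le k'$. The other factors may be taken to be sign vectors.

Let $N$ be the number of points of $\Omega$ over $I\times I'$. There are at most $(2n)^{2k'}$ choices for the two factors. For each choice, the other factors produce at most $2^{d\min\{N,n\}}$ sign patterns on these points. So, with probability at least $1-n^{-4d}$, all the sums are
\[
\lesssim\frac n{\sqrt{kk'}}\sqrt{Nk'+N\min\{N,n\}}.
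\]
Typicality gives $N\le2km/n$. It also gives either $N\le2kk'm/n^2$ or $N\lesssim\sqrt{kk'm/n}$. In both cases the expression under the last root is $\lesssim kk'm/n$.
\end{proof}

In the next two lemmas we assume that $\Omega$ is typical and satisfies Lemma \ref{lem:samp}.

\begin{lemma}\label{lem:super}
(a) Let $W\in\bigotimes V_j$, where $V_j$ has dimension at most $R$ and leverage function $\ell_j$. Let $\chi=\bigotimes\chi_j$ with $\|\chi_j\|_\infty\le1$. Suppose that $\chi_j$ vanishes on $\{\ell_j>LR\}$ for all but at most two $j$. Then
\[
\|\chi W\|_\star\lesssim L^{(d-2)/2}R^{(a+b)/2}\|W\|_2 .
\]
(b) There is $q'\in(q,1)$, depending only on $d$ and $q$, such that $\A_\Omega\phi(W)\lesssim F(W)^{q'/q}$ for every $W$.
\end{lemma}

\begin{proof}
(a) Let the exceptional modes be 1 and 2. For $j\ge3$ let $v_j$ be the sum of an orthonormal basis of $V_j$ with independent random signs. Let $N(\omega_1,\omega_2)$ be the average of $W\prod_{j\ge3}v_j(\omega_j)$ over $\omega_3,\dots,\omega_d$. Then
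\[
W=\E\,N\otimes v_3\otimes\dots\otimes v_d,\qquad\E\|N\|_2^2=\|W\|_2^2,\qquad\E\|\chi_jv_j\|_\infty^2\lesssim LR .
\]
The singular value decomposition of $N$ gives
\[
\|\chi W\|_\star\le\E\,\sqrt R\,\|N\|_2\prod_{j\ge3}\|\chi_jv_j\|_\infty .
\]
Now apply the Cauchy-Schwarz inequality, and recall that $a+b=d-1$.

(b) First let $W$ have rank at most $R\le n$. Put $s=R^{a/2}\|W\|_2$ and $\alpha=\A_\Omega\mathbf 1_{\{|W|>1\}}$. If $\alpha\ne0$, then $n^{-d}\le\alpha\le2$. Hence $n^{-b/2}\le\alpha^\theta$ with $\theta=b/(2d)<1/2$.

By Lemma \ref{lem:samp}, the set where two of the leverage functions of $W$ exceed $LR$ has $\A_\Omega$-measure $\lesssim L^{-2}+n^{-b/2}L^{-1}$. This measure is at most $\alpha/2$ for a suitable $L\lesssim\alpha^{\theta-1}$. The other points are covered by $d$ product sets whose indicators are as in (a). Lemma \ref{lem:samp} therefore gives
\[
\alpha\lesssim s+\alpha^{(\theta-1)(d-2)/2}(R/n)^{b/2}s .
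\]
So either $\alpha\lesssim s$, or the first of the following inequalities holds:
\[
\alpha^{d-\theta(d-2)}\lesssim(R/n)^bs^2,\qquad\alpha\le\|W\|_2^2/p\le C(n/R)^as^2 .
\]
The second always holds. Raise them to the powers $a$ and $b$ and multiply. Since $ad+b=2(d-1)/q$, we get
\[
\alpha^{2(d-1)/q-a\theta(d-2)}\lesssim s^{2(d-1)}.
\]
In either case $\alpha\lesssim s^{q'}$ for a fixed $q'\in(q,1)$. Applying this to $W/t$ and integrating over $t\in(0,1)$ gives $\A_\Omega\phi(W)\lesssim s^{q'}$.

A general $W$ is the sum of $W_1$ and $O(\log n)$ dyadic differences $W_{2R}-W_R$. By (\ref{F2}) and (\ref{trunc}), each of them has $s\le CF(W)^{1/q}$. Subadditivity of $\phi$ finishes the proof.
\end{proof}

Because $q'>q$, approximate recovery already forces exact recovery, whatever the value of $pn^a$.

\begin{lemma}\label{lem:local}
Fix $\gamma>0$. For large $n$, the only feasible $Z$ with $F(Z)\le F(X)$ and $\|Z-X\|_1\le n^{-\gamma}$ is $X$.
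\end{lemma}

\begin{proof}
Put $h=Z-X$ and $t=\|h\|_1$. By (\ref{lip}) and $F(Z)\le F(X)$,
\[
|\sigma_{j,i}(Z)^q-\sigma_{j,i}(X)^q|\le Ct\quad(i\le r_j),\qquad\sum_{i>r_j}\sigma_{j,i}(Z)^q\le Ct .
\]
Hence $\|Z\|_2^2\le1+Ct$. As $X$ is bounded,
\begin{equation}\label{h2}
\|h\|_2^2=\|Z\|_2^2-1-2\ip Xh\le Ct .
\end{equation}

Let $V_j$ be spanned by the $r_j$ leading singular vectors of $Z$ in mode $j$. Let $Y$ be the projection of $Z$ onto $\bigotimes V_j$, and let $W=Z-Y$. Then $\|W\|_2\le Ct^{1/q}$. The $j$th unfolding of $W$ is the tail of that of $Z$, plus a matrix of rank at most $r_j$ and norm at most $\|W\|_2$. So $F(W)\le Ct$.

Write $X=\sum_i\sigma_{j,i}(X)\,u_{j,i}\otimes x_{j,i}$, where the $x_{j,i}$ are bounded orthonormal functions of the other $d-1$ indices. Average $Yx_{j,i}/\sigma_{j,i}(X)$ over those indices. The result is a vector $u_{j,i}+z_{j,i}\in V_j$ with
\[
\|z_{j,i}\|_1\le C\|Y-X\|_1\le Ct,\qquad\|z_{j,i}\|_2\le C\|Y-X\|_2\le C\sqrt t .
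\]
These vectors form a nearly orthonormal basis of $V_j$. Thus $Y$ is a combination of their products with bounded coefficients. Expand it as $Y=Y^0+Y^1+Q$, according to whether a term contains zero, one, or more factors $z_{j,i}$.

We have $\|Y^1\|_1+\|Y^1\|_\star\le Ct$ and $\|Q\|_1\le Ct^2$. Consequently $\|Y^0-X\|_1\le Ct$, so the coefficients of $Y^0-X\in\bigotimes U_j$ are $O(t)$. With $f=Y^0+Y^1-X$ we have shown
\[
h=f+Q+W,\qquad\|f\|_\star\le Ct .
\]

If $\pi$ is a product of $k\ge2$ nonnegative numbers, then $\phi(\pi)\le\pi^{2/k}$, which is at most the product of the two largest. Hence
\[
\phi(Q)\le C\sum_{j\ne j'}\sum_{i,i'}|z_{j,i}(\omega_j)z_{j',i'}(\omega_{j'})| .
\]
Lemma \ref{lem:samp} gives $\A_\Omega\phi(Q)\lesssim t^2+n^{-b/2}t$. On $\Omega$ we have $f=-Q-W$. Apply Lemma \ref{lem:samp} to $f$ and Lemma \ref{lem:super}(b) to $W$. This yields
\[
\A\phi(h)\le\A\phi(f)+\|Q\|_1+\|W\|_1\lesssim t\,(n^{-b/2}+t+t^{q'/q-1}).
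\]
So $\A\phi(h)\le o(1)\,t$. For $L\ge1$ we have $|h|\le L\phi(h)+h^2/L$ pointwise. By (\ref{h2}), a large constant $L$ gives $t\le(\frac12+o(1))t$. Therefore $t=0$.
\end{proof}

We next compute the optimal value of (\ref{prog}). The guiding idea is familiar from kernel regression \cite{EK,LR}: on a random sample, the high rank part of a kernel acts like its diagonal. Here the minimizer chooses the kernel after seeing $\Omega$, which is why we need the uniformity in Lemma \ref{lem:key2}.

Put $\eps=n^{-2\gamma}$. Let $R_0$ and $R_1$ be the largest powers of two not exceeding $\eps^{-4d}$ and $n\eps^D$, respectively. Let $\tau=\eps R_1^a$. We first choose $D$ large and then $\gamma$ small, both in terms of $d$ and $q$ alone. Exponents written $O(1)$ do not depend on $\gamma$, so every quantity $\eps^{-O(1)}$ below is at most $n^{\beta/40}$. Note that $(p\tau)^{-1}\le\eps^{-O(1)}$. By (\ref{varG}),
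\begin{equation}\label{Gp}
p^{q/2}G(E)=\frac q2\inf_B\{\A(E^2/\Lambda)+aT(B)\},\qquad\Lambda=k_B/p .
\end{equation}
If $B_j\succeq(\eps/n)I$ for all $j$, then $\Lambda\ge\eps^d$.

Suppose $F(Z)\le C$. Let $\chi_Z$ be the indicator of the following product set: for each mode and each dyadic $R\in[R_0,R_1]$, the leverage function of the $R$ leading singular vectors of $Z$ is at most $\eps^{-4d}R$. Markov's inequality and (\ref{trunc}) give
\begin{equation}\label{box}
\|1-\chi_Z\|_2\lesssim\eps^{2d},\qquad\|Z-Z_{R_0}\|_2\le C\eps^{2d},\qquad\|\chi_ZZ_{R_0}\|_\infty\le\eps^{-O(1)}.
\end{equation}
The last exponent does not depend on $D$.

\begin{lemma}\label{lem:lower}
With high probability, for every feasible $Z$ with $F(Z)\le F(X)$, the tensor $Y=\chi_ZZ_{R_0}$ satisfies $\|Z-Y\|_1\le\eps$ and
\[
F(Y)+p^{q/2}G(X-Y)\le F(Z)+C\eps .
\]
\end{lemma}

\begin{proof}
The first claim follows from (\ref{box}). Write
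\[
Z=Z_{R_0}+N+W,\qquad W=Z-Z_{R_1},\qquad E=\chi_Z(X-Z_{R_0}).
\]

\emph{Step 1: intermediate ranks are negligible.} The tensor $E$ is a combination of products $\chi$ as in Lemma \ref{lem:super}(a), with total weight $\eps^{-O(1)}$. Apply that lemma to the dyadic pieces of $N$, and use (\ref{trunc}) and Lemma \ref{lem:samp}. We obtain
\begin{equation}\label{mid}
\A_\Omega|EN|\le\|E\|_2\|N\|_2+\eps^{-O(1)}(R_1/n)^{b/2}\le C\eps^{2d}.
\end{equation}
The exponent $O(1)$ here does not depend on $D$, so the last step holds for large $D$.

\emph{Step 2: splitting the objective.} Let $\hat B_j$ be $\rho_j(Z)^{q/2}$ with its eigenvalues rounded up to the grid $\{(\eps/n)(1+\eps)^l\}_{l\ge0}$. Let $B_j$ be $\hat B_j$ with its $R_0$ leading eigenvalues replaced by $\eps/n$. Then $\ip Z{H_{\hat B}Z}\le F(Z)$ and $T(\hat B)\le F(Z)+C\eps$.

The tensors $Z_{R_0},N,W$ involve disjoint sets of eigenvectors of $H_{\hat B}$. Apply (\ref{varF}) to $Z_{R_0}$ within the leading subspaces, and use $F(Y)\le F(Z_{R_0})$. This gives
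\begin{equation}\label{split}
F(Z)+C\eps\ge F(Y)+\frac q2\big(\ip W{H_{\hat B}W}+aT(B)\big).
\end{equation}
Let $\Lambda=k_B/p$ and $S=\A(E^2/\Lambda)$. Since $X-Y=E+(1-\chi_Z)X$, we have $\A((X-Y)^2/\Lambda)\le S+\eps$. By (\ref{Gp}) and (\ref{split}), it remains to show
\begin{equation}\label{left}
\ip W{H_{\hat B}W}\ge S-C\eps .
\end{equation}

\emph{Step 3: a test tensor.} Let $y=E/\Lambda$ and $\tilde y=y\mathbf 1_\Omega/p$. Each $B_j$ has at most $\eps^{-2}$ distinct eigenvalues. Expanding $K_B$ in spectral projectors shows that $\Lambda$ has rank at most $\eps^{-2}$. Thus $(E,\Lambda)$ lies in the deterministic set of pairs of rank at most $\eps^{-O(1)}$ with $\|E\|_\infty\le\eps^{-O(1)}$ and $\eps^d\le\Lambda\le n^d$.

Discretizing cores and factors, as in \cite{Mu}, gives a $1/n$-net of this set in the sup norm with at most $\exp(n^{1+\beta/2})$ elements. We apply Bernstein's inequality and Lemma \ref{lem:key2} on the net. With high probability, two estimates then hold for all pairs at once. First, $|\A_\Omega(yE)-S|\le\eps$. Second, the bound of Lemma \ref{lem:key2} holds for $y$ with error $\eps^{-O(1)}n^{-\beta/10}$.

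The operator
\[
K'=(H_{\hat B}+\tau I)^{-1}=\int_0^\infty e^{-\tau t}\bigotimes_j\exp(-t\hat B_j^{-a})\,dt
\]
is a mixture of products of contractions, with total weight $1/\tau$. If $k'$ denotes its diagonal, it follows that
\[
\ip{\tilde y}{K'\tilde y}\le\A(y^2k')/p+(p\tau)^{-1}\eps^{-O(1)}n^{-\beta/10}.
\]
Let $\Pi_j$ project mode $j$ onto the $R_0$ leading singular vectors. Comparing eigenvalues gives $K'\preceq K_B+\tau^{-1}\sum_j\Pi_j$. The diagonal of $\Pi_j$ has average $R_0/n$. Therefore $\ip{\tilde y}{K'\tilde y}\le S+\eps$.

Since $Z=X$ on $\Omega$, we have $yW=yE-yN$ there. So (\ref{mid}) gives $\ip{\tilde y}W\ge S-C\eps$. Hence
\[
\ip W{(H_{\hat B}+\tau I)W}\ge2\ip{\tilde y}W-\ip{\tilde y}{K'\tilde y}\ge S-C\eps .
\]
Finally $\tau\|W\|_2^2\le C\eps$ by (\ref{trunc}). This proves (\ref{left}).
\end{proof}

\begin{lemma}\label{lem:upper}
With high probability there is a feasible $Z$ with $F(Z)\le\Psi(X,p)+C\eps$.
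\end{lemma}

\begin{proof}
Choose deterministic $Y'$ and $B$ that attain the infima in (\ref{pstar}) and (\ref{Gp}) within $\eps$. Then $F(Y')+T(B)\le C$. Adding $(\eps/n)I$ to each $B_j$ increases $\Lambda$ and costs $C\eps$, so we may assume $B_j\succeq(\eps/n)I$.

Let $Y=\chi_{Y'}Y'_{R_0}$ and $E=X-Y$. Then $F(Y)\le F(Y')$, and pointwise
\[
|E|\le|X-Y'|+|Y'-Y'_{R_0}|+(1-\chi_{Y'})|X| .
\]
By (\ref{box}), $\|E\|_\infty\le\eps^{-O(1)}$ with an exponent independent of $D$, and
\begin{equation}\label{near}
F(Y)+\frac q2\big(\A(E^2/\Lambda)+aT(B)\big)\le\Psi(X,p)+C\eps .
\end{equation}

Let $K'=(H_B+\tau I)^{-1}$, and let $p\Lambda'$ be its diagonal. Then $\eps^d\le\Lambda'\le\Lambda$ and $K_B-K'\preceq\tau^{1/d}K_B^{1+1/d}$. Since $(1+1/d)a<d$, (\ref{amgm}) and H\"older's inequality give $\tr K_B^{1+1/d}\le Cn^{d-a-a/d}$. Hence
\[
\A(\Lambda-\Lambda')\le C(\tau n^{-a})^{1/d}\le C\eps^{D/d}.
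\]
For large $D$, we may therefore replace $\Lambda$ by $\Lambda'$ in (\ref{near}).

Put $y=E/\Lambda'$, $\tilde y=y\mathbf 1_\Omega/p$ and $W=K'\tilde y$. On $\Omega$ we have $W=E+N$, where
\[
N(\omega)=\sum_{\omega'\ne\omega}K'(\omega,\omega')\tilde y(\omega').
\]
The value $N(\omega)$ is independent of the event $\omega\in\Omega$. The off-diagonal part of $K'$ has norm at most $1/\tau$. Thus
\[
\E\,\A_\Omega N^2=\E\|N\|_2^2\le\frac{\|y\|_2^2}{p\tau^2}\le p\,\eps^{-O(1)}.
\]
With high probability, then, $\A_\Omega N^2\le n^{-1/2}$ and $\A_\Omega(yE)\le\A(yE)+\eps$.

The tensor $Z=Y+W-N\mathbf 1_\Omega$ is feasible. By (\ref{F2}) with $R=n$, we have $F(N\mathbf 1_\Omega)\le Cn^{-q/4}\le\eps$. Moreover
\[
\ip W{H_BW}\le\ip W{\tilde y}=\A_\Omega(yE)+\A_\Omega(yN)\le\A(E^2/\Lambda')+C\eps .
\]
The claim follows from Lemma \ref{lem:tri}, (\ref{varF}) and (\ref{near}).
\end{proof}

We can now state the threshold theorem.

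\begin{theorem}\label{thm:main}
Let $d\ge3$ and $2/d<q<1$. There is $\gamma=\gamma(d,q)>0$ with the following property. For every fixed $\kappa$, each $\kappa$-regular tensor $X$ satisfies
\[
n^{1-2/q}\le p_*(X)\le Cn^{1-2/q}.
\]
Moreover, each statement below holds with probability tending to one as $n\to\infty$, uniformly in $X$.
\begin{itemize}
\item[(a)] If $p\ge(1+n^{-\gamma})p_*(X)$, then $X$ is the unique minimizer of (\ref{prog}).
\item[(b)] If $p\le(1-n^{-\gamma})p_*(X)$, then $X$ is not a minimizer of (\ref{prog}).
\item[(c)] If $pn^{2/q-1}$ stays in a compact subset of $(0,\infty)$, then the optimal value of (\ref{prog}) differs from $\Psi(X,p)$ by at most $n^{-\gamma}$.
\end{itemize}
\end{theorem}

\begin{proof}
Part (c) is Lemmas \ref{lem:lower} and \ref{lem:upper}. Taking $Y=0$ in (\ref{pstar}) and using Lemma \ref{lem:G} gives $p_*\ge n^{-a}$.

Suppose $Y$ has gain $g=F(X)-F(Y)>0$. By (\ref{lip}), $g\le C\|X-Y\|_1$. Lemma \ref{lem:G} then gives
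\begin{equation}\label{gain}
\frac g{G(X-Y)}\le Cg^{1-q}n^{-aq/2}.
\end{equation}
As $g\le F(X)\le C$, we get $p_*\le Cn^{-a}$.

Enlarging $\Omega$ only shrinks the feasible set. It therefore suffices to prove (a) and (b) at $p=(1\pm\zeta)p_*$, where $\zeta=n^{-\gamma}$. Note that $\eps=\zeta^2$.

(a) Let $Z$ be feasible with $F(Z)\le F(X)$, and take $Y$ from Lemma \ref{lem:lower}. By the definition of $p_*$,
\[
F(X)+C\zeta^2\ge F(Y)+p^{q/2}G(X-Y)\ge F(X)+(p^{q/2}-p_*^{q/2})G(X-Y).
\]
Lemma \ref{lem:G} gives $\|X-Y\|_1^q\le C\zeta$. So $\|X-Z\|_1\le\zeta$ for large $n$, and Lemma \ref{lem:local} gives $Z=X$.

(b) Choose $Y$ whose ratio in (\ref{pstar}) is at least $((1-\zeta/2)p_*)^{q/2}$. By (\ref{gain}), its gain satisfies $g\ge1/C$. Hence
\[
\Psi(X,p)\le F(X)-g+\Big(\frac{1-\zeta}{1-\zeta/2}\Big)^{q/2}g\le F(X)-\zeta/C .
\]
Lemma \ref{lem:upper} now provides a feasible $Z$ with $F(Z)<F(X)$.
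\end{proof}

The first key inequality makes the threshold explicit.

\begin{theorem}\label{thm:explicit}
Let $d\ge3$ and $2/d<q<1$. Every nonzero balanced tensor satisfies
\[
p_*(X)\le\eta(X)^{2/q-1}.
\]
Equality holds in each of the following cases.
\begin{itemize}
\item[(a)] All nonzero $\sigma_{j,i}(X)$ are equal, and all nonzero $P_j(i,i)$ are equal.
\item[(b)] $X$ is block diagonal with constant blocks of equal side and arbitrary nonzero weights.
\end{itemize}
In particular, suppose $\mu\ge1$ and $n/(\mu r)$ is an integer. Among orthogonally decomposable tensors of rank $r$ and coherence $\mu$, the largest critical sample size $p_*n^d$ is exactly $(\mu r)^{2/q-1}n^{d+1-2/q}$.
\end{theorem}

\begin{proof}
The upper bound is Lemma \ref{lem:key1}. Let $\eta=\eta(X)$. In cases (a) and (b), the nonzero diagonal entries of $\rho_j(X)$ are the numbers $\eta\,\sigma_{j,l}(X)^2$, with multiplicities multiplied by $1/\eta$. Lemma \ref{lem:G} gives $G(X)\le\eta^{q/2-1}F(X)$. Taking $Y=0$ in (\ref{pstar}) proves equality. For the last statement, use $r$ blocks of side $n/(\mu r)$.
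\end{proof}

\begin{remark}
For a rank one tensor with entries $\pm1$, the threshold is $n^{d+1-2/q}$ entries, and the transition is all-or-nothing. Indeed, let $m=cn^{d+1-2/q}$ with $0<c<1$ fixed. Let $Z$ be a minimizer, and take $Y$ from Lemma \ref{lem:lower}. Since $\Psi\le dc^{q/2}$, Lemmas \ref{lem:G}, \ref{lem:lower} and \ref{lem:upper} give
\[
\|Y\|_1^q+c^{q/2}(1-\|Y\|_1^q)\le c^{q/2}+o(1).
\]
So $\|Z\|_1\to0$ in probability. Below the threshold the minimizer is nearly zero at almost every entry, and above it the minimizer equals $X$.
\end{remark}

\begin{remark}
The condition $q>2/d$ cannot be dropped. For $q\le2/d$ we have $n^{d+1-2/q}\le n$. With $O(n)$ samples, some nonzero slice of $X$ is unobserved with high probability. Replacing that slice by zero does not increase $F$.
\end{remark}

\section{Conclusion}

For tensors, the exponent $q$ controls the order of the sample complexity of quasi-norm minimization. For $d\ge3$ and $2/d<q<1$ we have located the transition to exact completion for every regular tensor, and we have computed the optimal value on both sides of it. In the worst orthogonally decomposable case the transition occurs at $(\mu r)^{2/q-1}n^{d+1-2/q}$ entries.

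These results concern global minimizers, and we do not claim an efficient algorithm for finding them. Our proofs also keep the rank, the coherence and the condition number bounded. Lemma \ref{lem:key1} needs no such restriction, so it is natural to ask how fast these parameters may grow with $n$ in Theorem \ref{thm:main}.

\end{document}
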